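# A Sharp Iterated-Logarithm Threshold for Global Convergence of Episodic Bayesian Risk Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Bayesian risk policy gradient for discounted Markov decision processes (MDPs) with a convex loss and unknown transitions. In episode $i$ the method deploys its current policy, updates the posterior, and takes $t_i$ gradient steps on a coherent risk of the loss. It has no exploration mechanism. For softmax policies and nondecreasing budgets $t_i$, we determine exactly when it learns from its own data. Let $T_i=t_1+\dots+t_i$, and let $D$ be a combinatorial depth of the transition graph. The method converges almost surely to a global optimum, for every smooth convex loss, if

$$\sum_i \frac{1}{T_i\,\log T_i\,\log\log T_i\cdots\log^{(D-1)}T_i}=\infty .$$

If the series converges, it fails with positive probability for some linear loss, on every graph of depth $D$ in which a deepest action has a random outcome. The work per episode thus has an *upper* limit of about $\log^{(D)} i$. For a known model, our proof gives global convergence of softmax policy gradient from any initial state distribution. This answers a question of Agarwal, Kakade, Lee and Mahajan, and extends the answer to convex losses. We also show that this convergence can take a tower of exponentials whose height is almost the number of states.

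## 1 Introduction

An MDP models a sequence of decisions whose consequences are random. Two complications often occur together: the objective is a nonlinear function of the occupancy measure, and the dynamics must be estimated. A patrol robot, for instance, should spread its visits over a building whose floors and doors it knows imperfectly. It is typically trained on a model, deployed, and retrained on what it saw.

Wang, Lin and Zhou (2025) formalize this loop. They impose a coherent risk measure, taken under the posterior, on a convex loss, and run policy gradient between deployments. They ask how many gradient steps each episode requires, and they derive global convergence under two conditions. First, they use a posterior concentration lemma for independent, identically distributed data (Shapiro et al., 2023). The algorithm, however, generates its own data and may stop trying an action. Second, following Zhang et al. (2021), they assume that the map from policy parameters to occupancy measures has a Lipschitz local inverse. For softmax policies the Lipschitz constant blows up near deterministic policies.

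We remove both conditions. It then turns out that one step per episode is always enough, and that too many steps prevent learning. The reason is that softmax gradient steps abandon an action slowly. If a state accumulates occupancy $X$ over the iterates, each of its actions accumulates at least a constant times $\log(1+X)$. An action that lies $D$ unattractive decisions away therefore still receives about $\log^{(D)}T$ over $T$ iterates. Only one iterate in $t_i$ is deployed, and this gives the series in the abstract.

It has long been known that myopic planning can stop learning (Borkar and Varaiya, 1979); see Banihashem et al. (2023) and Slivkins et al. (2025) for greedy bandits. Wang and Zhou (2025) obtain exploration from posterior sampling, for additive rewards and a nested Bayesian risk. With exact gradients and a linear loss, Agarwal et al. (2021) prove that softmax policy gradient converges globally when every state has positive initial probability. They leave open whether that condition is needed. Mei et al. (2020) give a rate under the same condition, and Li et al. (2023) give a lower bound that is doubly exponential in the horizon. For convex losses, the global guarantees of Zhang et al. (2020, 2021) and Barakat et al. (2023) for parameterized policies assume invertibility.

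The closest work is that of Mei et al. (2024) and Robertson et al. (2025). They prove global convergence of model-free softmax methods in bandits and finite-horizon MDPs with linear objectives. We owe to them the idea that conservation of the sum of the logits keeps actions from being abandoned. Their methods make one update per observation, so no budget arises. Our setting needs the exact rate of exploration. It also needs a new convergence argument, since the values are not monotone and backward induction is unavailable.

Our contributions are as follows. (1) We prove a deterministic exploration bound that holds whatever the posterior and the risk measure. (2) We prove global convergence for smooth convex losses under vanishing model error, with no assumption of coverage, invertibility or a unique optimum. (3) We find the exact budget threshold, graph by graph. (4) For linear losses we prove almost sure logarithmic regret and a tower-type lower bound on the convergence time.

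## 2 Problem Formulation

Let $\mathcal S$ be a finite state space with finite action sets $\mathcal A_s$, and let $\mathcal X$ be the set of pairs $x=(s,a)$. The initial distribution is $\tau$ and the discount factor is $\gamma\in(0,1)$. The kernel is $P_{\theta^*}$, where $\theta^*\in\Theta$ is unknown and has prior $\mu_0$. A stationary policy $\pi$ has normalized occupancy measure

$$\lambda^{\pi,\theta}(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a)=d^{\pi,\theta}(s)\,\pi(a|s).$$

We use softmax policies $\pi_\alpha(a|s)\propto e^{\alpha(s,a)}$, $\alpha\in\mathbb R^{\mathcal X}$. Set

$$C(\alpha,\theta)=F(\lambda^{\pi_\alpha,\theta},P_\theta),\qquad C^*=\min_\pi F(\lambda^{\pi,\theta^*},P_{\theta^*}),$$

where the minimum is over all stationary policies.

Let $\Xi$ be the set of transitions $(s,a,s')$ that have positive probability under some $\theta$. We call $(\Xi,\tau)$ the *transition graph*. We call $\theta$ *nondegenerate* if $P_\theta>0$ on $\Xi$.

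**Assumption 2.1.**

1. $\Theta$ is compact and $P_\theta$ is continuous in $\theta$. The true parameter is nondegenerate, and so is $\mu_0$-almost every $\theta$.
2. Every state is reachable in $\Xi$ from the support of $\tau$.
3. $F(\cdot,P)$ is convex and differentiable on an open convex neighborhood of the simplex. On the simplex, $\nabla_\lambda F$ is continuous in $(\lambda,P)$ and Lipschitz in $\lambda$ uniformly in $P$.

Part 1 covers Beta and Dirichlet priors on any pattern of possible transitions. Part 2 only discards irrelevant states, and $\tau$ may be a point mass. By part 3, the gradients $\nabla_\alpha C(\cdot,\theta)$ have a common Lipschitz constant $L$. The assumption is in force throughout.

**Definition 2.1 (Depth).** Let $\sigma$ be a deterministic policy. A pair $(s,a)$ is a *departure* from $\sigma$ if $a\ne\sigma(s)$. Let $D_\sigma(s)$ be the least number of departures on a path in $\Xi$ from the support of $\tau$ to $s$. Put

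$$D_\sigma(s,a)=D_\sigma(s)+\mathbf 1\{a\neq\sigma(s)\},\qquad D=\max_\sigma\max_{x}D_\sigma(x).$$

A pair is *deepest* if it attains $D$ for some $\sigma$.

We assume that some state has two actions, so $1\le D\le|\mathcal S|$. The depth is $1$ if $\tau$ has full support or if all transitions are possible.

Define $\ell_0(u)=u$ and $\ell_{k+1}(u)=\log(1+\ell_k(u))$. These functions are increasing and concave, vanish at $0$, and satisfy

$$\ell_D'(u)=\prod_{k=0}^{D-1}\frac1{1+\ell_k(u)}.\tag{1}$$

## 3 Policy Gradient Algorithm

### 3.1 Preliminaries

Fix a kernel $P$ and a cost vector $z\in\mathbb R^{\mathcal X}$. Let $V^\pi_z(s)$ be the expected discounted cost from $s$. The advantage is $A^\pi_z(s,a)=z(s,a)+\gamma P(\cdot|s,a)^\top V_z^\pi-V_z^\pi(s)$, so a negative advantage marks an improving action. The standard performance difference identities are

$$\langle z,\lambda^{\pi'}-\lambda^\pi\rangle=\langle\lambda^{\pi'},A_z^\pi\rangle,\qquad V_z^{\pi'}-V_z^\pi=(I-\gamma P_{\pi'})^{-1}\Big(\sum_a\pi'(a|\cdot)A_z^\pi(\cdot,a)\Big).\tag{2}$$

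Write $A^{\pi,\theta}$ for the advantage under $P_\theta$ with cost $z=\nabla_\lambda F(\lambda^{\pi,\theta},P_\theta)$. The chain rule and (2) give

$$\frac{\partial C(\alpha,\theta)}{\partial\alpha(x)}=\lambda^{\pi_\alpha,\theta}(x)\,A^{\pi_\alpha,\theta}(x).\tag{3}$$

As in Wang et al. (2025), the risk under a distribution $m$ has the dual form $\rho_m(Z)=\max_{\xi\in\mathcal U(m)}\mathbb E_m[\xi Z]$. The envelope consists of probability densities with $\|\xi\|_{L_q(m)}\le B_q$, for fixed $q\in(1,\infty]$ and $B_q$. The mean and CVaR are examples. Let $p$ be conjugate to $q$.

A *gradient step* with step size $\eta$ is a map

$$\alpha\longmapsto\alpha-\eta\int\nabla_\alpha C(\alpha,\theta)\,\nu(d\theta),\tag{4}$$

where $\nu$ is a probability measure on $\Theta$. A *Bayesian risk step* takes $\nu=\xi m$, where $\xi$ is any measurably chosen maximizer for $\rho_m(C(\alpha,\cdot))$. The risk objective need not be differentiable.

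### 3.2 Full Algorithm and Episodic Setting

Fix $\alpha_{1,0}=\alpha_0$ and integer budgets $1\le t_1\le t_2\le\cdots$. Put $T_i=t_1+\dots+t_i$ and $T_0=0$.

**Algorithm 1 (Episodic BR-PG).** For $i=1,2,\dots$:

1. Deploy $\pi_{\alpha_{i,0}}$ from $\tau$, stopping with probability $1-\gamma$ after each transition. Update the posterior to $\mu_i$.
2. Take $t_i$ Bayesian risk steps, producing $\alpha_{i,1},\dots,\alpha_{i,t_i}$.
3. Draw $J_i$ uniformly from $\{1,\dots,t_i\}$ and set $\alpha_{i+1,0}=\alpha_{i,J_i}$.

In step 2, $m$ is either $\mu_i$ or the empirical measure of $r_i$ fresh draws from $\mu_i$. In the second case we require $r_i/\log T_i\to\infty$. This is Algorithm 2 of Wang et al. (2025) with unconstrained softmax parameters. We shift their random index by one so that $t_i=1$ makes progress.

## 4 Convergence Analysis

We first bound the exploration that gradient steps produce. We then show that the steps reach a global optimum once the model error vanishes. The threshold follows from these two results and a matching construction. Occupancies and advantages without a superscript $\theta$ refer to $\theta^*$. All proofs are in Appendix A.

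### 4.1 Exploration by Gradient Steps

A *run* is a list of parameter vectors that starts at $\alpha_0$, in which each later entry results from a step (4) applied to an earlier entry. The measures $\nu$ are arbitrary.

**Theorem 1 (Exploration).** For every $\eta>0$ there is $c>0$ such that every run with $n$ entries satisfies

$$\sum_{\alpha\text{ in the run}}\lambda^{\pi_\alpha}(x)\ge c\,\ell_D(n)\qquad\text{for all }x\in\mathcal X.$$

### 4.2 Global Convergence

**Theorem 2 (Convergence under vanishing model error).** Let $0<\eta\le1/L$. Let $\alpha_{k+1}$ result from $\alpha_k$ by a step (4) with measure $\nu_k$, where $\int\|P_\theta-P_{\theta^*}\|\,d\nu_k\to0$. Then $A^{\pi_{\alpha_k}}$ converges to a nonnegative vector, and $C(\alpha_k,\theta^*)\to C^*$.

No rate is required of the model error. This matters because a deep pair may be observed only about $\ell_D(n)$ times in $n$ episodes. Taking $\Theta$ to be a single point gives the following.

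**Corollary 1 (Known model).** Softmax gradient descent with $\eta\le1/L$ converges to the optimal loss in every finite discounted MDP. This holds for every initial distribution and every loss satisfying Assumption 2.1(3).

### 4.3 The Budget Threshold

**Theorem 3 (Sharp threshold).** Fix a transition graph of depth $D$.

(a) Suppose that $\sum_i\ell_D'(T_i)=\infty$ and $\eta\le1/L$. Then Algorithm 1 almost surely plays every pair infinitely often. For $\mu_0$-almost every $\theta^*$,

$$C(\alpha_{i,0},\theta^*)\to C^*\quad\text{almost surely.}$$

If the rows of $P_\theta$ are independent under $\mu_0$, this holds for every nondegenerate $\theta^*$ in the support of $\mu_0$.

(b) Suppose that $\sum_i\ell_D'(T_i)<\infty$ and that some deepest pair has at least two possible successors. Fix any risk measure as in Section 3.1, any $\eta>0$ and any $\alpha_0$. Then there are a family $(P_\theta)_{\theta\in[0,1]}$ on this graph, a linear loss with $L\le1/\eta$, and a prior with positive continuous density, with the following property. For every $\theta^*\ge1/2$, with positive probability, $C(\alpha_{i,0},\theta^*)$ converges to a value strictly above $C^*$.

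For $t_i=\lceil\ell_D(i)^\beta\rceil$, the terms of the series have order $\ell_D'(i)/\ell_D(i)^\beta$. The threshold is therefore $\beta=1$. At depth one, $\log i$ steps per episode are safe and $(\log i)^{1.01}$ are not. At depth two the same is true of $\log\log i$. Bounded budgets are safe on all graphs at once, while no budget growing like a fixed iterate of the logarithm is. The threshold does not depend on the level of risk aversion.

### 4.4 Rates for Linear Losses

**Theorem 4 (Regret and visit counts).** Let $F$ be linear in $\lambda$, let the budgets be bounded, and let $\eta$ and $\theta^*$ be as in Theorem 3(a). Almost surely,

$$\sum_{i\le n}\big(C(\alpha_{i,0},\theta^*)-C^*\big)=O(\log n).$$

If each state $s$ has a unique optimal action $\sigma(s)$, then almost surely the number of the first $n$ episodes that play $x$ has exact order $\ell_{D_\sigma(x)}(n)$.

These are pathwise statements, and their constants may be random. The next result shows that they can take extremely long to set in, even with a known model.

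**Theorem 5 (Tower lower bound).** For each $n\ge2$ there is a deterministic MDP with $n+O(\log n)$ states, at most two actions per state, costs in $[-1,1]$, one initial state, and $1/(1-\gamma)\le2|\mathcal S|$, with the following property. Start exact softmax gradient descent from the uniform policy, with any $\eta\le1/(1-\gamma)$. Then the expected discounted cost stays at least $1/4$ above the optimum for a number of steps equal to a tower of $n$ twos.

## 5 Conclusions

Episodic Bayesian risk policy gradient needs no added exploration to reach a global optimum, provided it does not optimize too much between deployments. The permitted amount is determined by the depth of the transition graph. Theorem 5 shows that explicit exploration remains necessary for efficiency. Our results concern tabular softmax policies and nondegenerate true parameters. They do not cover function approximation, or priors that allow transitions which the true system forbids.

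## Appendix A: Proof Details

The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the instance, $\eta$ and $\alpha_0$, but not on the measures $\nu$. Unmarked norms are maximum norms. Let $p_0=\min_\Xi P_{\theta^*}>0$.

We use Lévy's conditional Borel–Cantelli lemma (Durrett, 2019, Chapter 4). It states that if $E_i\in\mathcal F_i$ and $p_i=\mathbb P(E_i\mid\mathcal F_{i-1})$, then $\sum_{i\le n}\mathbf 1_{E_i}/\sum_{i\le n}p_i\to1$ almost surely on $\{\sum_ip_i=\infty\}$.

The last pair of an episode run under $\pi$ has law $\lambda^\pi$, and the expected visit counts are $\lambda^\pi/(1-\gamma)$. Hence

$$\lambda^\pi(x)\le\mathbb P(\text{the episode plays }x)\le\lambda^\pi(x)/(1-\gamma).\tag{5}$$

### A.1 The Form of a Gradient Step

**Lemma A.1.** Let $M$ be a stochastic matrix on $\mathcal S$ and let $d_M=(1-\gamma)\tau^\top(I-\gamma M)^{-1}$. Let $\Sigma_M(s)$ be the sum of $\tau(s_0)\prod_j\gamma M(s_j,s_{j+1})$ over all paths that end at $s$ and repeat no state. Then

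$$(1-\gamma)\Sigma_M(s)\le d_M(s)\le(1-\gamma)^{1-|\mathcal S|}\,\Sigma_M(s).$$

Consequently, if $M\le\kappa M'$ entrywise with $\kappa\ge1$, then $d_M\le(\kappa/(1-\gamma))^{|\mathcal S|}d_{M'}$.

*Proof.* The quantity $d_M(s)/(1-\gamma)$ is the same sum taken over all paths that end at $s$. Cutting at successive last visits decomposes any such path into a path without repetitions and one closed walk at each of its vertices. The closed walks at a vertex have total weight at most $1/(1-\gamma)$. ∎

By (3), a step (4) from the policy $\pi$ changes $\alpha(x)$ by

$$\Delta(x)=-\eta\,\lambda^\pi(x)\,b(x),\qquad b(s,a)=\int\frac{d^{\pi,\theta}(s)}{d^\pi(s)}A^{\pi,\theta}(s,a)\,\nu(d\theta).\tag{6}$$

We have $P_\theta\le P_{\theta^*}/p_0$, so Lemma A.1 bounds the ratio in (6) uniformly in $\pi$ and $\theta$. Advantages are bounded and have mean zero under $\pi(\cdot|s)$. Therefore, for a constant $B$,

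$$|b(x)|\le B,\qquad\sum_{a}\Delta(s,a)=0.\tag{7}$$

For a pair $x=(s,a)$ and $h\ge0$, define the potential

$$\Phi_h(\alpha)=\sum_{a'\in\mathcal A_s}\big(\alpha(s,a')-\alpha(s,a)+h\big)_+ .$$

**Lemma A.2.**

(i) Every step increases $\Phi_0$ by at most $K\lambda^\pi(x)$.

(ii) For each $\epsilon>0$ there is $h$ such that every step with $b(x)\le-\epsilon$ decreases $\Phi_h$ by at least $\eta\epsilon\lambda^\pi(x)/2$.

*Proof.* The potential is piecewise linear along the segment from $\alpha$ to $\alpha+\Delta$. On one linear piece, let $U$ consist of $a$ and of the actions whose term is positive. By (7), the slope on this piece is

$$\sum_{a'\in U}\big(\Delta(s,a')-\Delta(x)\big)=-\sum_{a'\notin U}\Delta(s,a')-|U|\,\Delta(x).$$

Logit differences change by at most $2\eta B$ along the segment. So each $a'\notin U$ satisfies $\pi(a'|s)\le e^{2\eta B-h}\pi(a|s)$ at its start. The slope is therefore at most

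$$\eta\lambda^\pi(x)\Big(|\mathcal A_s|Be^{2\eta B-h}+|U|\,b(x)\Big).$$

Both claims follow because $1\le|U|\le|\mathcal A_s|$. ∎

### A.2 Proof of Theorem 1

Let $X(x)$ and $X(s)$ be the sums of $\lambda^{\pi_\alpha}(x)$ and $d^{\pi_\alpha}(s)$ over the run.

**Lemma A.3.** Suppose a deterministic policy $\sigma$ satisfies $X(s,\sigma(s))\ge c_0X(s)$ for all $s$. Then $X(s)\ge c\,\ell_{D_\sigma(s)}(n)$ and $X(x)\ge c\,\ell_{D_\sigma(x)}(n)$ for all $s$ and $x$. Here $c$ also depends on $c_0$.

*Proof.* Fix $x=(s,a)$. The ancestors of any entry are distinct entries of the run. By Lemma A.2(i), every entry thus has $\Phi_0\le K+KX(x)$. Since $\pi_\alpha(a|s)\ge e^{-\Phi_0(\alpha)}/|\mathcal A_s|$, summing over the run gives $X(x)\ge c\,e^{-KX(x)}X(s)$. The inequality $ue^{Ku}/c\le e^{(K+1/c)u}-1$ turns this into

$$X(s,a)\ge c\log(1+X(s)).\tag{8}$$

The flow equations give $X(s)\ge(1-\gamma)\tau(s)n$, and $X(s')\ge\gamma p_0X(s,a)$ whenever $(s,a,s')\in\Xi$. Now follow a path without repeated states that has the fewest departures. An action of $\sigma$ costs a constant factor, and a departure costs one application of (8). Constants can be moved outside, since $\ell_1(cu)\ge c\,\ell_1(u)$ for $c\le1$. ∎

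To prove Theorem 1, let $\sigma(s)$ maximize $X(s,\cdot)$. The lemma applies with $c_0=1/\max_s|\mathcal A_s|$, and $\ell_k\ge\ell_D$ for $k\le D$. ∎

### A.3 Proof of Theorem 2

The next lemma replaces the monotone improvement used by Agarwal et al. (2021). It allows states to move at unrelated speeds, and it places no restriction on the logit of an action whose advantage is nearly zero.

**Lemma A.4.** Fix a kernel and a cost vector. Let $(\alpha_t)_{t\ge0}$ be continuous and piecewise linear, and let $V_t$ and $A_t$ be the value and advantage of $\pi_t=\pi_{\alpha_t}$. Suppose that for every $\epsilon>0$, at all sufficiently large $t$ other than breakpoints,

$$|A_t(x)|\ge\epsilon\quad\Longrightarrow\quad A_t(x)\,\dot\alpha_t(x)\le0.\tag{9}$$

Then $V_t$ converges.

*Proof.* Note that $\|A_t-A_u\|\le2\|V_t-V_u\|$. Define the *rise* of an interval $[u,v]$ as $\max_s(V_v(s)-V_u(s))$. The rise is subadditive under concatenation.

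Call a sequence of compact intervals $I_n$ *rising* if their left endpoints tend to infinity and their rises are bounded below by a positive constant. Its *tie set* is

$$Z=\Big\{x:\ \liminf_n\ \min_{t\in I_n}|A_t(x)|=0\Big\}.$$

Suppose that $V_t$ does not converge. Since $V_t$ is bounded, a rising sequence exists. Choose one with $|Z|$ minimal. After dropping finitely many intervals, there is $\epsilon>0$ such that on every $I_n$ we have $|A_t(x)|\ge\epsilon$ for all $x\notin Z$, and (9) holds for this $\epsilon$. Put $m_t=\max_{x\in Z}|A_t(x)|$, with $m_t=0$ if $Z$ is empty.

*Step 1: localization.* For each $r>0$, every rising sequence has a rising sequence of subintervals on which $V$ has diameter at most $r$.

To see this, cut each interval whenever $V$ has moved by $r/2$ since the previous cut. Suppose all pieces have rise at most $\delta$, where $\delta\le r/(4|\mathcal S|)$. On each piece except the last, some coordinate of $V$ then falls by $r/2$, so $\sum_sV(s)$ falls by at least $r/4$. As $V$ is bounded, the number of pieces is at most some $K_r$ that does not depend on the interval. The whole interval then has rise at most $K_r\delta$. For small $\delta$ this is false, so every interval has a piece with rise above $\delta$.

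We apply this with $r=(1-\gamma)\epsilon/7$, and keep the name $I_n$ for the subintervals.

*Step 2: away from ties.* Fix $\delta>0$. No rising sequence of subintervals of the $I_n$ has $m_t\ge\delta$ throughout.

Otherwise, localize that sequence to diameter $\delta/4$. On each resulting interval, some $x\in Z$ has $|A_t(x)|\ge\delta/2$ throughout. Along a subsequence it is the same $x$. The tie set of that subsequence lies in $Z\setminus\{x\}$, contradicting minimality.

*Step 3: between ties.* Let $u\le v$ lie in $I_n$, with $m_u,m_v\le\delta\le r$. Then $[u,v]$ has rise at most $2\delta/(1-\gamma)$.

Let $E$ be the set of states that have a pair in $Z$, and fix one such pair $(s,a_s)$ for each $s\in E$. Let $\tilde\pi_t$ play $a_s$ on $E$ and agree with $\pi_t$ elsewhere. Denote its value and advantage by $\tilde V_t$ and $\tilde A_t$. By (2),

$$\|\tilde V_t-V_t\|\le m_t/(1-\gamma).\tag{10}$$

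On $[u,v]$ we have $m_t\le3r$, so $\|\tilde A_t-A_t\|\le6r/(1-\gamma)<\epsilon$. At a state outside $E$, every pair lies outside $Z$. At such pairs $\tilde A_t$ has the sign of $A_t$, and (9) gives $\tilde A_t(x)\dot\alpha_t(x)\le0$. Differentiating (2) gives $\frac{d}{dt}\tilde V_t=(I-\gamma P_{\tilde\pi_t})^{-1}f_t$, where

$$f_t(s)=\mathbf 1\{s\notin E\}\sum_a\pi_t(a|s)\,\tilde A_t(s,a)\,\dot\alpha_t(s,a)\le0.$$

The inverse matrix is nonnegative, so $\tilde V_v\le\tilde V_u$. Applying (10) at $u$ and $v$ proves the claim.

*Step 4: conclusion.* Fix $\delta\in(0,r]$ and cut $I_n$ at the first and last times at which $m_t\le\delta$. If there is no such time, regard all of $I_n$ as an outer piece. Each outer piece is a single point or has $m_t\ge\delta$ throughout. By Step 2, the rises of the outer pieces have upper limit at most $0$. By Step 3, the rises of the $I_n$ then have upper limit at most $2\delta/(1-\gamma)$. Since $\delta$ is arbitrary, the sequence is not rising, a contradiction. ∎

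We now prove Theorem 2. Write $\pi_k,\lambda_k,A_k,C_k$ for the quantities at $(\alpha_k,\theta^*)$, and $b_k$ for the vector in (6). Put $g_k=\nabla_\alpha C(\alpha_k,\theta^*)$ and $z_k=\nabla_\lambda F(\lambda_k,P_{\theta^*})$.

*The errors vanish.* Occupancies and advantages are uniformly continuous in $(\pi,P_\theta)$, where $\pi$ ranges over the compact set of all stationary policies. Hence $\alpha_{k+1}=\alpha_k-\eta(g_k+e_k)$ with $e_k\to0$.

The ratio in (6) is bounded above. By Lemma A.1 it is bounded below on $\{\theta:P_{\theta^*}\le2P_\theta\}$, and this set has $\nu_k$-mass tending to one. So for large $k$,

$$b_k(s,a)=w_k(s)A_k(s,a)+o(1),\qquad c\le w_k(s)\le K.\tag{11}$$

*The linearized costs converge.* Call a stationary policy $\pi$ *critical* if $\lambda^\pi(x)A^\pi(x)=0$ for all $x$. We claim that $F$ and $\nabla_\lambda F$ take finitely many values at critical policies. The argument follows Mangasarian (1988).

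Let $\lambda,\lambda'$ be critical occupancies with the same support. By (2), $\langle\nabla F(\lambda),\lambda'-\lambda\rangle=0$, and likewise with the roles exchanged. Convexity gives $F(\lambda)=F(\lambda')$. So $\nabla F(\lambda)$ is a subgradient at $\lambda'$, and it equals $\nabla F(\lambda')$. There are finitely many supports, which proves the claim.

Smoothness and $\eta\le1/L$ give

$$C_{k+1}\le C_k-\tfrac\eta2\|g_k\|_2^2+\tfrac\eta2\|e_k\|_2^2.\tag{12}$$

Suppose that $C_k$ does not converge. Choose $y<y'$ strictly between its lower and upper limits, such that $[y,y']$ contains no critical value. By compactness, $\|g_k\|_2$ is bounded away from zero whenever $C_k\in[y,y']$. For large $k$, (12) then shows that $C_k\le y'$ implies $C_{k+1}\le y'$. This is a contradiction.

So $C_k$ converges, and (12) gives $g_k\to0$. Hence $\alpha_{k+1}-\alpha_k\to0$, and all limit points of $\pi_k$ are critical. The bounded sequence $z_k$ has finitely many limit points and vanishing increments. It therefore converges to some $z$.

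*The advantages converge.* Interpolate $\alpha_k$ linearly in time. For $t\in[k,k+1]$, the advantage of $\pi_{\alpha_t}$ for the fixed cost $z$ differs from $A_k$ by $o(1)$. So (6) and (11) imply (9). By Lemma A.4, $A_k$ converges to some $A_\infty$.

*The limit is optimal.* Suppose $A_\infty(x)<0$. By (11), there is $\epsilon>0$ with $b_k(x)\le-\epsilon$ for all large $k$. Since $\Phi_h\ge0$, Lemma A.2(ii) gives $\sum_k\lambda_k(x)<\infty$. This contradicts Theorem 1, so $A_\infty\ge0$. For an optimal occupancy $\lambda^*$, convexity and (2) yield

$$0\le C_k-C^*\le\langle z_k,\lambda_k-\lambda^*\rangle=-\langle\lambda^*,A_k\rangle.$$

The right side has a nonpositive limit. ∎

For a linear loss, apply the second identity in (2) with an optimal policy $\pi'$. It shows that the values converge to the optimal values at *every* state. In particular, $A_\infty$ is the optimal advantage.

### A.4 Proof of Theorem 3(a)

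*Every pair is played infinitely often.* Fix $x$. The vector $\alpha_0$ and the iterates produced in the first $i$ episodes form a run with $T_i+1$ entries. Let $X_i$ be the sum of their occupancies at $x$. Then $X_0\le1$, and $X_i\ge c\,\ell_D(T_i)$ by Theorem 1.

Condition on everything that precedes the draw of $J_i$. By (5), the next episode plays $x$ with probability at least $(X_i-X_{i-1})/t_i$. The weights $1/t_i$ are nonincreasing, so summation by parts and concavity give

$$\sum_{i\le n}\frac{X_i-X_{i-1}}{t_i}\ge c\sum_{i\le n}\frac{\ell_D(T_i)-\ell_D(T_{i-1})}{t_i}-1\ge c\sum_{i\le n}\ell_D'(T_i)-1.$$

This tends to infinity. By Lévy's lemma, $x$ is almost surely played infinitely often, for every nondegenerate $\theta^*$.

*The posterior concentrates.* We use Doob's argument. Draw $\theta^*$ from $\mu_0$, so that $\mu_i$ is its conditional law given the history. The successive transitions out of each pair are independent draws from its row. Their frequencies converge, so $P_{\theta^*}$ is almost surely a function of the infinite history. By martingale convergence, the posterior first and second moments of each entry converge to that entry and its square. Thus, for $\mu_0$-almost every $\theta^*$,

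$$\int\|P_\theta-P_{\theta^*}\|\,d\mu_i\to0\quad\text{almost surely.}\tag{13}$$

If the rows are independent, each row has the posterior of a multinomial sample whose size tends to infinity. Such a posterior is consistent at every point of the support of its prior. So (13) holds for every $\theta^*$ named in the statement.

*The risk-weighted measures concentrate.* For every $\epsilon>0$ we have $\sum_it_ie^{-\epsilon r_i}<\infty$, because $r_i/\log T_i\to\infty$ and $\sum_it_i/T_i^2<\infty$. By Hoeffding's inequality and the Borel–Cantelli lemma, (13) also holds for the empirical measures $m$, uniformly over the steps of an episode. In both versions of the algorithm, Hölder's inequality gives

$$\int f\,d\nu\le B_q\Big(\int f\,dm\Big)^{1/p}\qquad\text{for }0\le f\le1.\tag{14}$$

We apply this to $f(\theta)=\|P_\theta-P_{\theta^*}\|$.

Define the *retained path* by deleting the iterates $\alpha_{i,j}$ with $j>J_i$. It is an infinite sequence of consecutive gradient steps, and it contains all deployed parameters. We have shown that it almost surely satisfies the hypotheses of Theorem 2. ∎

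### A.5 Proof of Theorem 3(b)

We first show that the exploration bound is attained whenever the steps favor a single policy.

**Lemma A.5.** Consider a sequence of consecutive gradient steps from $\alpha_0$. Suppose that $b_k(x)\ge\epsilon>0$ for all $k\ge k_0$ and all departures $x$ from $\sigma$. Then $\pi_j\to\sigma$, and for every pair $x$ and every $j$,

$$\sum_{k<j}\lambda_k(x)\ge c\,\ell_{D_\sigma(x)}(j),\qquad\lambda_j(x)\le K\,\ell'_{D_\sigma(x)}(j).$$

The constants may also depend on $\epsilon$ and $k_0$.

*Proof.* After step $k_0$ the logits of departures decrease. By (7), the logit of $\sigma(s)$ does not decrease. Steps are bounded, so $\pi_k(\sigma(s)|s)\ge c$ for all $k$. Lemma A.3 gives the first inequality, and also $\sum_{k<j}d_k(s)\ge c\,\ell_{D_\sigma(s)}(j)$.

For a departure $x=(s,a)$, put $u_k=\pi_k(\sigma(s)|s)/\pi_k(a|s)\ge c$. For $k\ge k_0$,

$$u_{k+1}\ge u_k\big(1+\eta\epsilon\lambda_k(x)\big)\ge u_k+c\,d_k(s).$$

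Therefore

$$\pi_j(a|s)\le\frac K{1+\ell_{D_\sigma(s)}(j)},\tag{15}$$

and $\pi_j\to\sigma$.

Now let $x$ be any pair. Take a path in $\Xi$ that starts in the support of $\tau$, repeats no state, and ends by playing $x$. For $0\le l<D_\sigma(x)$, consider the first pair $(s,a)$ on the path with $D_\sigma(s,a)>l$. Its state has $D_\sigma(s)\le l$. So the pair is a departure and $D_\sigma(s)=l$.

These pairs are distinct for distinct $l$. By (15) and (1), the path has probability at most $K\ell'_{D_\sigma(x)}(j)$. There are finitely many such paths, and Lemma A.1 finishes the proof. ∎

*The instance.* Choose $\sigma$ and $x^\circ$ with $D_\sigma(x^\circ)=D$, where $x^\circ$ has at least two possible successors. Let the row of $x^\circ$ depend affinely and injectively on $\theta\in[0,1]$. Keep all other rows fixed, and keep every $P_\theta$ positive on $\Xi$. Then $\theta$ is a continuous function of $P_\theta$, and we may define

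$$F(\lambda,P_\theta)=\sum_{s}\sum_{a\ne\sigma(s)}\lambda(s,a)-R\,\theta\,\lambda(x^\circ).$$

Under the uniform policy, $\lambda(x^\circ)$ is bounded below uniformly in $\theta$. Choose $R$ so large that $C^*\le-1$ whenever $\theta^*\ge1/2$. The policy $\sigma$ never plays $x^\circ$, so it has loss $0$.

Multiplying $F$ by a positive constant has the same effect on the algorithm as multiplying $\eta$ by it. We may therefore assume $\eta\le1/L$.

*A trap.* Let $\mathcal T$ be the set of policies with $\pi(\sigma(s)|s)>1-(1-\gamma)/4$ at every state. At $\theta=0$, such a policy has values in $[0,1/4]$, so every departure has advantage at least $3/4$. In this instance the ratio in (6) lies between two positive constants, uniformly in $\theta$ and $\theta^*$.

Hence there are $\epsilon,\epsilon_1>0$ such that $b(x)\ge\epsilon$ at all departures whenever $\pi\in\mathcal T$ and

$$\int\theta\,d\nu\le\epsilon_1.\tag{16}$$

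Steps that satisfy (16) never leave $\mathcal T$.

Apply Theorem 2 to exact gradient descent at $\theta=0$. The values tend to $0$ at all states, and the value at $s$ is at least $1-\pi(\sigma(s)|s)$. So that sequence enters the open set $\mathcal T$ at some step $k_0$. By continuity, after decreasing $\epsilon_1$, every sequence of steps satisfying (16) is in $\mathcal T$ at step $k_0$. Lemma A.5 applies to all these sequences with the same constants.

Choose $\beta>0$ with $B_q\beta^{1/p}\le\epsilon_1$. Let $\mu_0$ have a positive continuous density and mean at most $\beta/2$. By (14), condition (16) holds whenever $m$ has mean at most $\beta$.

*An auxiliary process.* Run Algorithm 1 with the posterior frozen at $\mu_0$. Only transitions out of $x^\circ$ carry information. So this process can be coupled to agree with the real one until $x^\circ$ is first played.

Let $\mathcal G$ be the event that every measure $m$ in the auxiliary process has mean at most $\beta$. With exact integration, $\mathcal G$ is certain. With sampling, the batches are independent, and a batch in episode $i$ fails with probability at most $e^{-r_i\beta^2/2}<1$. These bounds are summable over all steps, so $\mathbb P(\mathcal G)>0$.

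Episode $i+1$ deploys entry $N_i=J_1+\dots+J_i$ of the retained path. We claim that

$$\sum_i\ell_D'(N_i)<\infty\quad\text{almost surely.}\tag{17}$$

Fix an integer $j\in(T_{l-1},T_l]$. Call $i$ *eligible* if $N_{i-1}<j\le N_{i-1}+t_i$. An eligible $i$ has $T_i\ge j$, so $i\ge l$. It gives $N_i=j$ with conditional probability $1/t_i\le1/t_l$.

Let $i_0$ be the first eligible index. Each $J_i$ with $i\ge i_0$ is at least $t_{i_0}/2$ with conditional probability at least $1/2$. After two such events, no later index is eligible. So the expected number of eligible indices is at most $4$, and $\mathbb P(N_i=j\text{ for some }i)\le4/t_l$. Since $\ell_D'$ is decreasing,

$$\mathbb E\sum_i\ell_D'(N_i)\le\sum_l\frac4{t_l}\sum_{j=T_{l-1}+1}^{T_l}\ell_D'(j)\le4\sum_l\ell_D'(T_{l-1})<\infty.$$

This proves (17).

*Conclusion.* Given the batches and the $J_i$, the episodes of the auxiliary process are independent. Let $p_i$ be the conditional probability that episode $i$ plays $x^\circ$. Each $p_i$ is less than one, because the episode may take a single action of $\sigma$ and stop. On $\mathcal G$, Lemma A.5, (5) and (17) give $\sum_ip_i<\infty$. Hence

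$$\mathbb E\Big[\mathbf 1_{\mathcal G}\prod_i(1-p_i)\Big]>0.$$

So with positive probability $\mathcal G$ holds and $x^\circ$ is never played. On this event the real policies converge to $\sigma$. Their losses converge to $0>C^*$. ∎

### A.6 Proof of Theorem 4

We work on the retained path, on the almost sure event where Theorem 2 applies. Let $A^*\ge0$ be the optimal advantage. By (2), $C_k-C^*=\langle\lambda_k,A^*\rangle$.

Fix $x=(s,a)$ with $A^*(x)>0$. By (11), there are $\epsilon>0$ and $k_0$ with $b_k(x)\ge\epsilon$ for $k\ge k_0$. Thus

$$\eta\epsilon\sum_{k_0\le k<j}\lambda_k(x)\le\alpha_{k_0}(x)-\alpha_j(x).$$

The sum of the logits at $s$ is conserved. So their maximum is bounded below, and $\pi_k(a|s)\le Ke^{\alpha_k(x)}$. Consequently

$$e^{-\alpha_{k+1}(x)}-e^{-\alpha_k(x)}\le e^{-\alpha_k(x)}\big(e^{\eta B\pi_k(a|s)}-1\big)\le K.$$

This gives $-\alpha_j(x)\le\log j+K$, and hence $\sum_{k<j}(C_k-C^*)=O(\log j)$. The first $n$ deployed policies are among the first $O(n)$ retained iterates. The regret bound follows.

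If the optimal actions are unique, Lemma A.5 applies. It shows that $\sum_{k<j}\lambda_k(x)$ has exact order $\ell_{D_\sigma(x)}(j)$ for every $x$. Policies that are a bounded number of steps apart agree entrywise up to a constant factor. By Lemma A.1, so do their occupancies. The sum over the first $n$ deployed policies therefore has exact order $\ell_{D_\sigma(x)}(n)$. Inequality (5) and Lévy's lemma give the visit counts. ∎

### A.7 Proof of Theorem 5

*The instance.* Put $\kappa=1/(4n)$, $m=\lceil\log_{3/2}(16/\kappa)\rceil$ and $\gamma=1-1/(2(n+m))$. There are states $1,\dots,n+m$ and an absorbing state with cost zero. The process starts at state $1$.

Each numbered state has two actions. The action *stop* leads to the absorbing state at no cost. The action *go* leads to the next numbered state, or from $n+m$ to the absorbing state. It costs $\kappa$ at states $1,\dots,n$, costs $-1$ at state $n+m$, and is free elsewhere. Since $\gamma^{n+m}\ge1/2$, always going has discounted cost at most $1/4-1/2=-1/4$.

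*The dynamics.* Let $p_s$ be the probability of going at $s$. Let $G_s$ be the advantage of *go* minus that of *stop*. By (3), one step changes $h_s=\log((1-p_s)/p_s)$ by

$$2\eta\,d(s)\,p_s(1-p_s)\,G_s.\tag{18}$$

We prove by induction that at every step $T$ with $\ell_n(T)\le1$,

$$p_s\le\tfrac12\ \text{ for }s\le n,\qquad p_s\le\tfrac23\ \text{ for }s>n.\tag{19}$$

Condition (19) implies $V(n+1)\ge-(2/3)^m\ge-\kappa/2$. Working backward, it then implies $G_s\ge\kappa/2$ and $V(s)\ge0$ for all $s\le n$. In particular, the policy is at least $1/4$ from optimal.

The uniform policy satisfies (19). Assume (19) at all steps before $T$, and define

$$y_s(j)=\frac{\eta\kappa}4\sum_{k<j}d_k(s).$$

Since $d_k(s)\le1-\gamma$, the increments of $y_s$ are at most one.

For $s\le n$, (18) shows that each step increases $1/p_s=1+e^{h_s}$ by at least $2\eta d(s)(1-p_s)^2G_s\ge\eta\kappa d(s)/4$. So $p_s(j)\le1/(2+y_s(j))$ for $j\le T$. This gives the first half of (19). Using $d(s+1)=\gamma p_sd(s)$, we also obtain

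$$y_{s+1}(T)\le\sum_{j<T}\frac{y_s(j+1)-y_s(j)}{2+y_s(j)}\le\log\big(1+y_s(T)\big).$$

Since $y_1(T)\le T$, it follows that $y_{n+1}(T)\le\ell_n(T)\le1$.

For $s>n$, we have $d(s)\,p_s\,|G_s|\le d(n+1)\,(2/3)^m$ at all steps before $T$. Summing (18) gives

$$|h_s(T)|\le\frac8\kappa\Big(\frac23\Big)^my_{n+1}(T)\le\frac12<\log2.$$

Hence $p_s(T)\le2/3$, which completes the induction.

Finally, $\ell_2^{-1}(1)=e^{e-1}-1>4$, and $e^u-1\ge2^u$ for $u\ge2$. So $\ell_n^{-1}(1)$ exceeds a tower of $n$ twos. ∎
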